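# Constraint Augmentation in Perturbed Linear Programs via Difference Quotients

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider a linear program whose data depend linearly on a parameter $\varepsilon>0$. Avrachenkov, Burachik, Filar and Gaitsgory described its limit as $\varepsilon\downarrow0$ by adding layers of constraints to the unperturbed program. They assumed nonempty, uniformly bounded feasible sets, an unperturbed matrix of full row rank, and an extended or lexicographic Slater condition. We give a short proof of their theorems, for all orders and both conditions. It rests on one observation: iterated difference quotients of any feasible point of the perturbed program satisfy the added layers exactly. No basic solutions or Laurent expansions are needed, and boundedness is used only for the optimal values. We also give an example confirming their conjecture that the lexicographic condition does not imply the extended one.

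## 1 Introduction

A small change in the constraint matrix of a linear program can cause a large change in its optimal value. One well-known cause is a drop in the rank of the matrix (see [7], [4]). Avrachenkov, Burachik, Filar and Gaitsgory [1] analyzed a second cause, in which the rank is preserved but the unperturbed program has no strictly positive feasible point. For these *pseudo-singular* perturbations they obtained the limit by augmenting the constraints. Our purpose is to give a simpler proof of that result.

Fix $A^{(0)},A^{(1)}\in\mathbb R^{m\times n}$, $b^{(0)},b^{(1)}\in\mathbb R^m$ and $c^{(0)},c^{(1)}\in\mathbb R^n$. Write $A(\varepsilon)=A^{(0)}+\varepsilon A^{(1)}$ and $b(\varepsilon)=b^{(0)}+\varepsilon b^{(1)}$. The perturbed program is

$$F^*(\varepsilon):=\max\{\langle c^{(0)}+\varepsilon c^{(1)},x\rangle : x\in\theta(\varepsilon)\},\tag{1.1}$$

where

$$\theta(\varepsilon):=\{x\in\mathbb R^n : A(\varepsilon)x=b(\varepsilon),\ x\ge0\}.\tag{1.2}$$

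**Definition 1.1** ([1]) *A point $x\in\lim_{\varepsilon\downarrow0}\theta(\varepsilon)$ with $\langle c^{(0)},x\rangle=\lim_{\varepsilon\downarrow0}F^*(\varepsilon)$ is* limiting optimal. *A* limiting LP *is a linear program whose optimal solutions all have this property.*

Identifying $\lim_{\varepsilon\downarrow0}\theta(\varepsilon)$ requires two inclusions. The upper one says that limits of feasible points satisfy the augmented constraints. Its proof in [1] has several stages. Bases are classified by their determinants, basic solutions are expanded in Laurent series as in [4], and poles are excluded by boundedness. The signs of the series, and hence the feasible bases, are shown to stabilize. Coefficients are then matched, and general feasible points are reached through convex combinations.

The later paper [2] weakens the boundedness assumption in the case of one layer and relies on the same lemmas. Another way to control basic solutions is to work over an ordered field of rational functions (see [5] and [6, Theorem 2]). Transferring the result back to real $\varepsilon$ again requires the signs of determinants to stabilize.

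We replace all of these stages with a recursion at a single, arbitrary value of $\varepsilon$ (Lemma 3.1). It shows that the added layers are valid constraints for $\theta(\varepsilon)$ itself, before any limit is taken. The only fact about polyhedra that we use is that *a linear image of a polyhedron is a polyhedron, and hence closed* [8, Theorem 19.3]. First-order difference quotients are a standard device in sensitivity analysis (see [3]). The point here is that they can be iterated without error terms.

The augmented programs and both Slater conditions are due to [1]. So is the idea behind the lower inclusion (Lemma 3.2), which is to move towards a Slater point and then correct the residual. We only shorten that argument, by taking its two limits one after the other.

Section 2 states the main theorem, which contains [1, Theorems 2.1 and 4.2], and Section 3 proves it. Section 4 derives the lexicographic version [1, Theorem 5.3] from the same lemmas and settles the conjecture in [1, Remark 5.7].

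Limits of sets are taken in the Painlevé–Kuratowski sense, as follows.

**Definition 1.2** *The set $\limsup_{\varepsilon\downarrow0}\theta(\varepsilon)$ consists of the limits of convergent sequences $x_s\in\theta(\varepsilon_s)$ with $\varepsilon_s\downarrow0$. The set $\liminf_{\varepsilon\downarrow0}\theta(\varepsilon)$ consists of the points $x$ with $\operatorname{dist}(x,\theta(\varepsilon))\to0$ as $\varepsilon\downarrow0$. When the two sets agree, they are denoted by $\lim_{\varepsilon\downarrow0}\theta(\varepsilon)$.*

The lower limit is contained in the upper limit, and it is closed by the triangle inequality.

## 2 Extended Slater conditions

We shall refer to two assumptions.

**Assumption $(H_0^*)$:** *For all small $\varepsilon>0$, the sets of optimal solutions of (1.1) are nonempty and lie in a common bounded set.*

**Assumption $(H_1)$:** $\operatorname{rank}A^{(0)}=m$.

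The first comes from [2], with nonemptiness made explicit. By compactness, it follows from Assumption $(H_0)$ of [1], which asks the same of the feasible sets $\theta(\varepsilon)$.

Put $b^{(l)}=0$ for $l\ge2$, and consider the following equations in vectors $x^0,x^1,\ldots\in\mathbb R^n$:

$$A^{(0)}x^0=b^{(0)},\tag{$E_0$}$$

$$A^{(0)}x^l+A^{(1)}x^{l-1}=b^{(l)},\qquad l\ge1.\tag{$E_l$}$$

Let $\Theta_0=\theta(0)$, and let $J_0$ be the set of indices $j$ such that $x_j>0$ for some $x\in\Theta_0$. For $l\ge1$, define

$$\Theta_l:=\{(x^0,\ldots,x^l) : (x^0,\ldots,x^{l-1})\in\Theta_{l-1},\ (E_l)\text{ holds},\ x^l_j\ge0\ \ \forall j\notin J_0\cup\dots\cup J_{l-1}\},$$

$$J_l:=\{j\notin J_0\cup\dots\cup J_{l-1} : x^l_j>0\text{ for some }(x^0,\ldots,x^l)\in\Theta_l\}.$$

Let $\theta_k$ be the projection of $\Theta_k$ onto $x^0$. The program with $k$ added layers is

$$F_k^*:=\sup\{\langle c^{(0)},x^0\rangle : x^0\in\theta_k\}.\tag{2.1}$$

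**Definition 2.1** ([1]) *The* extended Slater condition of order $k$ (ES-$k$) *requires that $J_0\cup\dots\cup J_k=\{1,\ldots,n\}$ and that some $(u^0,\ldots,u^k)\in\Theta_k$ have $u^l_j>0$ for all $j\in J_l$ and $0\le l\le k$.*

The following example, taken from [1], shows the mechanism of our proof.

**Example 2.1** Take the single equation $x_1+\varepsilon x_2+\varepsilon x_3=\varepsilon$. Then $(E_0)$ reads $x_1^0=0$, so $J_0=\{2,3\}$. The first added layer is
$$x^1_1+x^0_2+x^0_3=1,\qquad x_1^1\ge0 .$$
A point $x\in\theta(\varepsilon)$ need not satisfy $(E_0)$. However, it satisfies the added layer exactly, with $x^0=x$ and $x^1_1=x_1/\varepsilon$.

**Theorem 2.1** *Let $k\ge0$.*

*(i) One always has*
$$\limsup_{\varepsilon\downarrow0}\theta(\varepsilon)\subset\theta_k.\tag{2.2}$$
*If $(H_0^*)$ holds, then also $\limsup_{\varepsilon\downarrow0}F^*(\varepsilon)\le F_k^*$.*

*(ii) If $(H_1)$ and ES-$k$ hold, then*
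$$\lim_{\varepsilon\downarrow0}\theta(\varepsilon)=\theta_k.\tag{2.3}$$

*(iii) If $(H_0^*)$, $(H_1)$ and ES-$k$ hold, then $\lim_{\varepsilon\downarrow0}F^*(\varepsilon)=F_k^*$, the supremum in (2.1) is attained, and (2.1) is a limiting LP.*

**Remark 2.1** Theorem 4.2 of [1], and its case $k=1$ in [1, Theorem 2.1], assume throughout that $(H_0)$ holds and that $A(\varepsilon)$ has rank $m$ for small $\varepsilon>0$. Here (2.2) needs neither assumption, and (2.3) needs no boundedness.

## 3 Proof of Theorem 2.1

It is convenient to record the last layer in which each variable has a sign constraint. Given a vector $d=(d_1,\ldots,d_n)$ of nonnegative integers, let

$$\Pi_k(d):=\{(x^0,\ldots,x^k) : (E_0),\ldots,(E_k)\text{ hold},\ \ x^l_j\ge0\text{ whenever }l\le d_j\},$$

and let $\pi_k(d)$ be the projection of $\Pi_k(d)$ onto $x^0$.

**Lemma 3.1** *Suppose that some $u^0,\ldots,u^{k-1}$ satisfy $(E_0),\ldots,(E_{k-1})$ and*
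$$u^l_j=0\quad\text{whenever } l<d_j.\tag{3.1}$$
*(For $k=0$ nothing is assumed.) Then $\limsup_{\varepsilon\downarrow0}\theta(\varepsilon)\subset\pi_k(d)$.*

**Proof.** Delete $(E_0)$ from the definition of $\Pi_k(d)$, and let $Q$ be the projection of the resulting polyhedron onto $x^0$. The set $Q$ is closed and does not depend on $\varepsilon$. We claim that
$$\theta(\varepsilon)\subset Q\qquad\text{for every }\varepsilon>0.\tag{3.2}$$

Given $x\in\theta(\varepsilon)$, define
$$x^0:=x,\qquad x^{l+1}:=\frac{x^l-u^l}{\varepsilon}\quad(0\le l<k).$$
By (3.1), $x^l_j=x_j/\varepsilon^l\ge0$ whenever $l\le d_j$. If $k\ge1$, then
$$\varepsilon\,(A^{(0)}x^1+A^{(1)}x^0)=A(\varepsilon)x-A^{(0)}u^0=\varepsilon b^{(1)},$$
which is $(E_1)$. If $(E_l)$ holds and $1\le l<k$, then
$$\varepsilon\,(A^{(0)}x^{l+1}+A^{(1)}x^l)=A^{(0)}(x^l-u^l)+A^{(1)}(x^{l-1}-u^{l-1})=b^{(l)}-b^{(l)}=0,$$
which is $(E_{l+1})$. This proves (3.2).

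A point of $\limsup_{\varepsilon\downarrow0}\theta(\varepsilon)$ therefore lies in $Q$. It also satisfies $(E_0)$, by passage to the limit in (1.2). Since $(E_0)$ involves only $x^0$, the point lies in $\pi_k(d)$. $\square$

Call $(u^0,\ldots,u^k)\in\Pi_k(d)$ *strict* if $d_j\le k$ and $u_j^{d_j}>0$ for every $j$.

**Lemma 3.2** *If $(H_1)$ holds and $\Pi_k(d)$ has a strict element, then $\pi_k(d)\subset\liminf_{\varepsilon\downarrow0}\theta(\varepsilon)$.*

**Proof.** Let $u=(u^0,\ldots,u^k)$ be any strict element, and put $p(\varepsilon)=\sum_{l=0}^k\varepsilon^lu^l$. By $(E_0),\ldots,(E_k)$, we have $A(\varepsilon)p(\varepsilon)-b(\varepsilon)=\varepsilon^{k+1}w$ for a fixed vector $w$. By $(H_1)$, the right inverse $R(\varepsilon)=A(\varepsilon)^T[A(\varepsilon)A(\varepsilon)^T]^{-1}$ exists and is bounded near $\varepsilon=0$. The point
$$x(\varepsilon):=p(\varepsilon)-\varepsilon^{k+1}R(\varepsilon)w$$
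thus solves $A(\varepsilon)x=b(\varepsilon)$ and tends to $u^0$. The terms of $p_j(\varepsilon)$ of degree below $d_j$ are nonnegative, and $d_j\le k$. Hence, for a constant $C$ and all small $\varepsilon>0$,
$$x_j(\varepsilon)\ge\varepsilon^{d_j}\big(u_j^{d_j}-C\varepsilon\big)>0,\qquad j=1,\ldots,n.$$
So $u^0\in\liminf_{\varepsilon\downarrow0}\theta(\varepsilon)$.

For arbitrary $y\in\Pi_k(d)$ and $0<\delta<1$, the element $(1-\delta)y+\delta u$ is also strict. Therefore $(1-\delta)y^0+\delta u^0$ lies in the lower limit. That set is closed, so it contains $y^0$. $\square$

The passage from sets to optimal values is the usual one.

**Lemma 3.3** *Assume $(H_0^*)$. Let $S\subset\mathbb R^n$ and $F_S=\sup_{x\in S}\langle c^{(0)},x\rangle$.*

*(a) If $\limsup_{\varepsilon\downarrow0}\theta(\varepsilon)\subset S$, then $\limsup_{\varepsilon\downarrow0}F^*(\varepsilon)\le F_S$.*

*(b) If $\lim_{\varepsilon\downarrow0}\theta(\varepsilon)=S$, then $\lim_{\varepsilon\downarrow0}F^*(\varepsilon)=F_S$, the supremum is attained, and every maximizer is limiting optimal.*

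**Proof.** Choose $\varepsilon_s\downarrow0$ along which $F^*$ tends to its upper limit. After passing to a subsequence, corresponding optimal solutions converge to some $\bar x\in S$. Hence
$$\limsup_{\varepsilon\downarrow0}F^*(\varepsilon)=\langle c^{(0)},\bar x\rangle\le F_S,$$
which is (a). In case (b), every $x\in S$ is the limit of points $x(\varepsilon)\in\theta(\varepsilon)$, so $\langle c^{(0)},x\rangle\le\liminf_{\varepsilon\downarrow0}F^*(\varepsilon)$. Taking the supremum over $x$ gives $\lim_{\varepsilon\downarrow0}F^*(\varepsilon)=F_S=\langle c^{(0)},\bar x\rangle$. The last assertion follows from Definition 1.1. $\square$

**Proof of Theorem 2.1.** Put $d_j=l$ if $j\in J_l$ with $l\le k$, and $d_j=k+1$ if there is no such $l$. For $l\le k$, the condition $j\notin J_0\cup\dots\cup J_{l-1}$ means $l\le d_j$. Thus $\Theta_l=\Pi_l(d)$ and $\theta_l=\pi_l(d)$.

Every $(u^0,\ldots,u^l)\in\Theta_l$ satisfies (3.1). Indeed, if $r\le l$ and $r<d_j$, then $u^r_j\ge0$, while $u^r_j>0$ would put $j$ in $J_r$.

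Let $\bar x\in\limsup_{\varepsilon\downarrow0}\theta(\varepsilon)$. Then $\bar x\in\theta_0$, by Lemma 3.1 at order $0$. If $\bar x\in\theta_{l-1}$ with $1\le l\le k$, then $\Theta_{l-1}$ is nonempty. Lemma 3.1 at order $l$, applied with any element of $\Theta_{l-1}$, gives $\bar x\in\theta_l$. This proves (2.2) by induction.

The ES-$k$ condition says precisely that $\Pi_k(d)$ has a strict element. So (2.3) follows from (2.2) and Lemma 3.2. The remaining assertions are Lemma 3.3 with $S=\theta_k$. $\square$

## 4 Lexicographic Slater condition

Let $\Xi_k$ be the set of solutions $(x^0,\ldots,x^k)$ of $(E_0),\ldots,(E_k)$ such that, for every $j$, the row $(x_j^0,\ldots,x_j^k)$ is either zero or has a positive first nonzero entry.

**Definition 4.1** ([1]) *The* lexicographic Slater condition of order $k$ (LS-$k$) *requires that some element of $\Xi_k$ have no zero row.*

For $l=0,\ldots,k$, define
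$$J_l^*:=\{j\notin J_0^*\cup\dots\cup J_{l-1}^* : x_j^l>0\text{ for some }(x^0,\ldots,x^k)\in\Xi_k\},$$
where the union is empty for $l=0$. Let
$$\Xi_k^*:=\{(x^0,\ldots,x^k) : (E_0),\ldots,(E_k)\text{ hold},\ \ x_j^l\ge0\ \ \forall j\notin J_0^*\cup\dots\cup J_{l-1}^*,\ 0\le l\le k\},$$
and let $\Gamma_k^*$ be the projection of $\Xi_k^*$ onto $x^0$. The next result contains [1, Theorem 5.3].

**Theorem 4.1** *If $(H_1)$ and LS-$k$ hold, then*
$$\lim_{\varepsilon\downarrow0}\theta(\varepsilon)=\Gamma_k^*.\tag{4.1}$$
*If $(H_0^*)$ holds as well, then*
$$\lim_{\varepsilon\downarrow0}F^*(\varepsilon)=\max\{\langle c^{(0)},x^0\rangle : x^0\in\Gamma_k^*\},$$
*and the program on the right is a limiting LP.*

**Proof.** By LS-$k$, each $j$ belongs to exactly one of $J_0^*,\ldots,J_k^*$. Let $d_j$ be the index of that set. Then $\Xi_k^*=\Pi_k(d)$, and $d_j$ is the first position at which row $j$ of an element of $\Xi_k$ can be positive. Since first nonzero entries are positive, every element of $\Xi_k$ satisfies
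$$x_j^l=0\quad(l<d_j),\qquad x_j^{d_j}\ge0,\qquad j=1,\ldots,n.$$

For each $j$, choose an element of $\Xi_k$ with $x_j^{d_j}>0$, and let $u$ be the average of these $n$ elements. Then $u$ is a strict element of $\Pi_k(d)$ and satisfies (3.1). Lemmas 3.1 and 3.2 give (4.1), and Lemma 3.3 gives the rest. $\square$

**Remark 4.1** The sets $J_l^*$ need not be computed to find the limit. Assume $(H_1)$, take *any* $u\in\Xi_k$ with no zero row, and let $d_j$ be the position of the first nonzero entry in row $j$. Lemmas 3.1 and 3.2 apply to this $u$ directly and give $\lim_{\varepsilon\downarrow0}\theta(\varepsilon)=\pi_k(d)$.

It is shown in [1, Proposition 5.3] that ES-$k$ implies LS-$k$, and conjectured in [1, Remark 5.7] that the converse fails. The following example confirms the conjecture.

**Example 4.1** Consider the constraints
$$x_1+\varepsilon x_2-\varepsilon x_3=0,\qquad x_3=\varepsilon,\qquad x\ge0,$$
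that is,
$$A^{(0)}=\begin{bmatrix}1&0&0\\0&0&1\end{bmatrix},\quad A^{(1)}=\begin{bmatrix}0&1&-1\\0&0&0\end{bmatrix},\quad b^{(0)}=\begin{bmatrix}0\\0\end{bmatrix},\quad b^{(1)}=\begin{bmatrix}0\\1\end{bmatrix}.$$
The set $\theta(\varepsilon)$ is the segment joining $(\varepsilon^2,0,\varepsilon)^T$ and $(0,\varepsilon,\varepsilon)^T$, and $A^{(0)}$ has rank $2$. So $(H_0)$ and $(H_1)$ hold. The vectors
$$u^0=0,\qquad u^1=(0,\tfrac12,1)^T,\qquad u^2=(\tfrac12,0,0)^T$$
form an element of $\Xi_2$ with no zero row, so LS-$2$ holds.

On the other hand, $\theta(0)=\{(0,t,0)^T:t\ge0\}$. Thus $J_0=\{2\}$, and ES-$0$ fails. For $k\ge1$, every element of $\Theta_k$ has $x_3^0=0$, so $(E_1)$ gives $x_1^1+x_2^0=0$. Both terms are nonnegative, hence $x_2^0=0$, although $2\in J_0$. Therefore ES-$k$ fails for every $k$.

## References

[1] Avrachenkov, K., Burachik, R.S., Filar, J.A., Gaitsgory, V., 2012, "Constraint augmentation in pseudo-singularly perturbed linear programs", *Mathematical Programming*, v.132, no.1–2, pp.179–208. (Statement numbers refer to the authors' 2010 manuscript.)

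[2] Avrachenkov, K., Filar, J.A., Gaitsgory, V., Stillman, A., 2016, "Singularly perturbed linear programs and Markov decision processes", *Operations Research Letters*, v.44; arXiv:1611.07388.

[3] Bonnans, J.F., Shapiro, A., 2000, *Perturbation Analysis of Optimization Problems*, Springer, New York.

[4] Filar, J.A., Altman, E., Avrachenkov, K.E., 2002, "An asymptotic simplex method for singularly perturbed linear programs", *Operations Research Letters*, v.30, no.5, pp.295–307.

[5] Jeroslow, R.G., 1973, "Asymptotic linear programming", *Operations Research*, v.21, no.5, pp.1128–1141.

[6] Joswig, M., Loho, G., Lorenz, B., Schröter, B., 2015, "Linear programs and convex hulls over fields of Puiseux fractions", arXiv:1507.08092.

[7] Pervozvanskii, A.A., Gaitsgori, V.G., 1988, *Theory of Suboptimal Decisions: Decomposition and Aggregation*, Kluwer, Dordrecht.

[8] Rockafellar, R.T., 1970, *Convex Analysis*, Princeton University Press, Princeton.
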